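# The Easiest Density

Claude

*Autonomous unpublished manuscript*

**Contents.** 1 Introduction. 2 The Estimator and Its Action. 3 Finding the Easiest Density. 4 Why Dimension Four. 5 Every Density and Every Sample Size. 6 Three Examples. 7 Conclusions.

## Abstract

From dimension four on, there is no place to hide the bias. Let a density on $\mathbb R^p$ be estimated with a nonnegative radial kernel whose bandwidth depends on the location, and let the loss be the squared $L^2$ distance between square roots. We ask how small the risk can be when the density itself is chosen to favor the estimator. For $p=4$, smooth densities and shrinking bandwidths, the answer is $\sqrt{17/(8n)}$. The extremal density is unique up to location and scale: it is a Newtonian potential glued to half of a round sphere. This follows from a new sharp Sobolev inequality, valid for all $p\ge3$. We also prove a bound that needs no smoothness of the density. For every density, every $n$ and every bandwidth with Lipschitz constant at most $L<1$, the risk is at least $cn^{-4/(p+4)}$ when $p\ge4$. This fails for $p=3$, where the right exponent is $2/3$.

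## 1 Introduction

Rodríguez [1] observed that the asymptotic error of a locally tuned kernel or k-nearest neighbor (knn) estimator, measured between the wave functions $\sqrt{f_n}$ and $\sqrt f$, is governed by an action. In the euclidean metric, with $\Delta$ the Laplacian, it is

$$\mathcal L(f)=\int_{\{f>0\}}\left|\frac{\Delta f}{\sqrt f}\right|^{q}dz,\qquad q=\frac{2p}{p+4}.\tag{1}$$

He pointed out that $q=1$ when $p=4$, and that Newtonian potentials, being harmonic, are super-efficient on compact data spaces. His variational problem was to maximize (1). Without further constraints, fast ripples make the supremum infinite.

Here I ask the opposite question. No density is harmonic on all of $\mathbb R^p$. But can a density be so nearly Newtonian that its total risk is super-efficient? If not, which density is the easiest to estimate? For $p\le 3$ the action can be made arbitrarily small. For $p\ge4$ it cannot, and in the critical dimension

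> *the easiest density is half a sphere around a point mass.*

### 1.1 Geometry and Earlier Work

The conformal metric $f^{2/p}|dz|^2$ has the probability measure as its volume. When integration by parts is allowed, the signed integral $\int f^{-2/p}\Delta f$ is a constant multiple of $\int|\nabla f^{(p-2)/(2p)}|^2$, and so of the Einstein–Hilbert action of this metric. The same integral is the leading bias of nearest neighbor entropy estimators [2, 3]. The Sobolev inequality of Aubin and Talenti [4, 5] bounds it below, with equality for the round sphere. The risk, however, does not let biases of opposite signs cancel. This changes both the extremal and the constant. For $p=4$ the Sobolev inequality gives $\mathcal L\ge16\pi\sqrt{16/6}$, while the sharp constant is $16\pi\sqrt{17/6}$.

Lower bounds valid for all densities go back to Devroye and Penrod [6], who treated the $L^1$ error of a fixed bandwidth on the line. See [7] for several dimensions and [8] for the question of how easy a density is. Terrell [9] found the easiest density of given covariance for a fixed bandwidth and $L^2$ loss. The pointwise theory of local bandwidths and metrics is in [10] and [1]. Completely unrestricted local bandwidths are too powerful to be imitated from data [11] and can cancel the bias exactly [12], so some restriction is needed (Section 6.2). I know of no earlier bound that is uniform over both the densities and the location-dependent bandwidths considered here. Borrowed techniques are credited where they are used.

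## 2 The Estimator and Its Action

Write $r=|z|$. Let $\beta$ be the volume of the unit ball of $\mathbb R^p$, let $\omega=p\beta$ be the area of its boundary, and let $\sigma=\omega\,\mathrm B(p/2,1/2)$ be the volume of the unit sphere $S^p$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

**Assumption 1.** *$K$ is a bounded probability density on $\mathbb R^p$, is a nonincreasing function of $r$, and vanishes for $r\ge1$.*

This is in force throughout. Put $s=\int z_1^2K$ and $v=\int K^2$. A *bandwidth* is a measurable function $\mu:\mathbb R^p\to(0,\infty)$. It may depend on $f$ and $n$ but not on the data. From independent observations $x_1,\dots,x_n$ with density $f$ we form

$$g_n(z)=\frac1n\sum_{j=1}^nP(z,x_j),\qquad P(z,y)=\mu(z)^{-p}K\Big(\frac{y-z}{\mu(z)}\Big).$$

Its pointwise and total risks are

$$e_n(z)=E\big(\sqrt{g_n(z)}-\sqrt{f(z)}\big)^2,\qquad \mathcal R_n(f,\mu)=\int e_n(z)\,dz.$$

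The loss is invariant under linear changes of variables, so the lower bounds below hold for any constant metric.

Write $P\varphi(z)=\int P(z,y)\varphi(y)\,dy$, so that $Eg_n=Pf$. The triangle inequality in $L^2$ and the bound $(\sqrt a-\sqrt b)^2\le\min\{a+b,(a-b)^2/b\}$ give

$$\big(\sqrt{Pf}-\sqrt f\big)^2\le e_n\le\min\Big\{f+Pf,\ \frac{(Pf-f)^2}{f}+\frac{\|K\|_\infty Pf}{n\mu^pf}\Big\}.\tag{2}$$

### 2.1 From the Risk to the Action

The next theorem is the computation of [1] and [10], in the precise form that we need. Let

$$C_K=\frac{p+4}{4}\Big(\frac{s^2}{4p}\Big)^{\frac p{p+4}}\Big(\frac v4\Big)^{\frac4{p+4}}.$$

**Theorem 1.** *Let $f$ be a $C^2$ density on $\mathbb R^p$ with Hessian $H$.*

*(a) If $\mu_n(z)\to0$ for almost every $z$, then $\liminf n^{4/(p+4)}\mathcal R_n(f,\mu_n)\ge C_K\mathcal L(f)$.*

*(b) Suppose $p\ge3$, $f\asymp(1+r)^{-2p}$ and $|H|\le C(1+r)^{-2p-2}$. For each $\delta>0$ there are $\frac12$-Lipschitz bandwidths $\mu_n\to0$ with $\limsup n^{4/(p+4)}\mathcal R_n(f,\mu_n)\le C_K\mathcal L(f)+\delta$.*

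**Proof:** Fix $z$ with $f(z)>0$ and $\mu_n(z)\to0$, and put $a_n=n^{1/(p+4)}\mu_n(z)$. If $n\mu_n^p\to\infty$, the theorems of Taylor and Lindeberg give

$$n^{\frac2{p+4}}(g_n-f)=\big(\tfrac s2\Delta f+o(1)\big)a_n^2+\sqrt{vf}\,a_n^{-p/2}\xi_n,\tag{3}$$

where $\xi_n\to N(0,1)$ in law, $E\xi_n=0$ and $E\xi_n^2\to1$. If $a_n\to a\in(0,\infty)$, the square of (3) is uniformly integrable. Divide it by $(\sqrt{g_n}+\sqrt f)^2$, which is at least $f$ and tends to $4f$ in probability. We get

$$n^{\frac4{p+4}}e_n(z)\to e(z,a):=\frac{s^2a^4(\Delta f)^2}{16f}+\frac v{4a^p},\qquad \inf_a e(z,a)=C_K\Big|\frac{\Delta f}{\sqrt f}\Big|^q.\tag{4}$$

For (a), suppose $\Delta f(z)\neq0$ and take any subsequence on which $n^{4/(p+4)}e_n(z)$ is bounded. On it $n\mu_n^p\to\infty$, since otherwise $\Pr(g_n(z)=0)$ would not tend to zero. The left side of (3) is tight, which keeps $a_n$ away from $0$ and $\infty$. So (4) applies along a further subsequence. This bounds the pointwise lower limit, and Fatou's lemma gives (a).

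For (b), note that $e(z,(1+r)^{3/2})$ is integrable. By approximating the best $a$ on a large ball, we find a positive $C^1$ function $a(z)$, equal to $(1+r)^{3/2}$ near infinity, with $\int e(z,a(z))\,dz\le C_K\mathcal L(f)+\delta$. Let

$$\mu_n=\min\{n^{-1/(p+4)}a,\ \gamma(1+r)\}.$$

This is $\frac12$-Lipschitz for a small fixed $\gamma\le\frac12$, because $|\nabla a|\le Ca/(1+r)$. Where $\mu_n=\gamma(1+r)$ use the first upper bound in (2), and elsewhere use the second. In both regions

$$n^{4/(p+4)}e_n\le C\big(a^4(1+r)^{-2p-4}+a^{-p}\big).$$

The right side is integrable, so (b) follows from (4) by dominated convergence. **Q.E.D.**

## 3 Finding the Easiest Density

In this section $p\ge3$. The extremal has a pole, so we allow poles.

**Assumption 2.** *The density $f$ has a locally Lipschitz gradient outside a finite, possibly empty, set of points, and tends to infinity at each of these points.*

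Nothing is assumed about the tails. Define

$$\mathcal A(f)=\int_{\{f>0\}}\frac{(\Delta f)_+}{f^{2/p}}\,dz,\qquad \kappa=\frac{\sigma+(p+2)\beta}2,\qquad \Lambda_p=\frac{2p^2}{p-2}\,\kappa^{2/p},$$

and

$$f_*(z)=\frac1\kappa\begin{cases}\dfrac{p\,r^{2-p}-2}{p-2},& r\le1,\\[3mm] \Big(\dfrac2{1+r^2}\Big)^p,& r\ge1.\end{cases}\tag{5}$$

The two pieces agree to first order at $r=1$. Before division by $\kappa$ their integrals are $(p+2)\beta/2$ and $\sigma/2$, so $f_*$ satisfies Assumption 2. For $0<r<1$ it is harmonic. For $r>1$ the metric $f_*^{2/p}|dz|^2$ is a round hemisphere, and

$$\Delta f_*=2p\,\frac{(p+2)r^2-p}{(1+r^2)^2}\,f_*>0.\tag{6}$$

We will use two classical facts about the symmetric decreasing rearrangement $T^\star$ of a function $0\le T\in H^1(\mathbb R^p)$ that vanishes outside a set of finite measure. The Pólya–Szegő inequality says that $T^\star\in H^1$ and $\int|\nabla T^\star|^2\le\int|\nabla T|^2$. The Brothers–Ziemer theorem [13] says that if equality holds, and $\nabla T^\star\ne0$ a.e. on $\{0<T^\star<\sup T\}$, then $T$ is a translate of $T^\star$.

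**Theorem 2.** *Under Assumption 2,*

$$\mathcal A(f)\ge\Lambda_p,$$

*with equality if and only if $f(z)=\lambda^pf_*(\lambda(z-z_0))$ for some $\lambda>0$ and $z_0\in\mathbb R^p$.*

The reduction to radial functions adapts Talenti's comparison method [14], and completing the square is a device of Sz.-Nagy [15]. The new step is to cut the space at the maximum of $r^pF(r)$, where $F$ is the radial comparison function.

**Proof:** We may assume $\mathcal A(f)<\infty$.

*Step 1: the flux through level sets.* Let $\Phi(t)=\int_{\{f\le t\}}(\Delta f)_+$. Since $\Delta f=0$ a.e. on each level set, $\Phi$ is continuous and $\Phi(t)\le t^{2/p}\mathcal A(f)$.

For $0<a<b$ define $\Psi$ by $\Psi(0)=0$ and $\Psi'(y)=\int_a^b1_{\{y\le t\}}\,dt$. The function $\Psi(f)$ is integrable and constant near the poles, and it has a locally Lipschitz gradient. Almost everywhere,

$$\Delta\Psi(f)=\Psi'(f)\Delta f-1_{\{a<f<b\}}|\nabla f|^2.$$

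Integrate against $\chi(z/R)$, where $0\le\chi\le1$ is a smooth cutoff equal to one near the origin. Two integrations by parts show that the left side contributes $O(R^{-2})$. Letting $R\to\infty$,

$$\int_{\{a<f<b\}}|\nabla f|^2\le\int\Psi'(f)(\Delta f)_+=\int_a^b\Phi(t)\,dt.\tag{7}$$

*Step 2: a radial majorant.* Apply Pólya–Szegő to the truncations $T=\min\{(f-a)_+,b-a\}$. It follows that $f^\star(r)$ is continuous for $r>0$, and locally absolutely continuous on the interval $(0,r_0)$ where it is positive. Here $r_0\le\infty$. With $b=f^\star(r_1)$ and $a=f^\star(r_2)$, inequality (7) gives

$$\int_{r_1}^{r_2}\omega r^{p-1}|(f^\star)'|^2\,dr\le\int_{r_1}^{r_2}\phi\,|(f^\star)'|\,dr,\qquad \phi(r):=\Phi(f^\star(r)).$$

Hence $\omega r^{p-1}|(f^\star)'|\le\phi$ a.e., and

$$F(r):=\int_r^\infty\frac{\phi(t)}{\omega t^{p-1}}\,dt\ \ge\ f^\star(r).$$

The function $\phi$ is continuous and decreases to zero at $r_0$. So $F$ is $C^1$, and it is positive exactly on $(0,r_0)$.

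Let $\nu=-d\phi$, a positive measure on $(0,r_0)$. Its image under $f^\star$ is $d\Phi$. Therefore

$$\mathcal A(f)=\int(f^\star)^{-2/p}\,d\nu\ge\int F^{-2/p}\,d\nu.\tag{8}$$

By Tonelli's theorem,

$$M:=\int_{\mathbb R^p}F\,dz=\frac1{2p}\int r^2\,d\nu.\tag{9}$$

We have $M\ge1$ because $F\ge f^\star$. We have $M<\infty$ by (8), (9) and the bound $\beta r^pf^\star(r)\le1$.

*Step 3: the cut.* Since $F$ is monotone and integrable, $r^pF(r)$ tends to zero at $0$ and at $\infty$. Let $V$ be its maximum. The functional $\mathcal A$ is dilation invariant, so we may assume that the last maximum point is $r=1$. Write

$$F=Vr^{-p}m(x),\qquad x=\log r.$$

Then $m\le1$, $m(0)=1$, $m'(0)=0$, and $m<1$ for $x>0$.

The function $G=F^{-2/p}-V^{-2/p}r^2$ is nonnegative and vanishes at $r=1$. By (8) and (9),

$$\mathcal A(f)-2pMV^{-2/p}\ge\int G\,d\nu\ge\int_{(1,r_0)}G\,d\nu=\int_1^{r_0}\phi\,G'\,dr.\tag{10}$$

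The last equality is Tonelli's theorem, applied separately to the increasing $\nu$-integrable functions $F^{-2/p}-V^{-2/p}$ and $V^{-2/p}(r^2-1)$.

Now $\phi=\omega Ve^{-2x}(pm-m')$, and so

$$\phi\,G'\,dr=\omega V^{1-2/p}\Big\{\tfrac2p\,m^{-1-2/p}(pm-m')^2-2(pm-m')\Big\}dx.$$

The expression in braces equals

$$\tfrac2p\,m^{-1-2/p}\Big(m'+pm\sqrt{1-m^{2/p}}\Big)^2-m'\,W(m),\tag{11}$$

where $W(t)=4t^{-2/p}\big(1+\sqrt{1-t^{2/p}}\big)-2$. Substituting $y=t^{2/p}$ and using $\mathrm B(\frac p2-1,\frac32)=\mathrm B(\frac p2,\frac12)/(p-2)$,

$$\omega\int_0^1W=\omega\Big\{\frac{4p}{p-2}+2p\,\mathrm B\big(\tfrac p2-1,\tfrac32\big)-2\Big\}=\frac{4p\kappa}{p-2}.$$

As $r$ goes from $1$ to $r_0$, $m$ goes from $1$ to $0$. Drop the square in (11) and then apply the weighted inequality of arithmetic and geometric means:

$$\mathcal A(f)\ge\frac{2p^2}{p-2}\Big\{\frac{p-2}p\,MV^{-2/p}+\frac2p\,\kappa V^{1-2/p}\Big\}\ge\Lambda_pM^{1-2/p}\ge\Lambda_p.\tag{12}$$

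*Step 4: equality.* For $f=f_*$, the divergence theorem and (6) give $F=f_*$. Also $M=1$, $V=1/\kappa$, the measure $\nu$ lives on $(1,\infty)$, and $m=\operatorname{sech}^px$ for $x>0$ annihilates the square in (11). So every inequality in (8), (10) and (12) is an equality.

Conversely, suppose $\mathcal A(f)=\Lambda_p$. By (12), $M=1$ and $V=1/\kappa$. In particular $F=f^\star$. The square in (11) vanishes, and $0<m<1$ on $(0,\log r_0)$, so $m=\operatorname{sech}^px$ there and $r_0=\infty$. Thus $F=f_*$ for $r\ge1$.

For $r<1$ we have $\phi\ge\phi(1)=p\omega/\kappa$, which gives $F\ge f_*$. Both functions have integral one, so $f^\star=F=f_*$.

Finally, $F=f^\star$ and (7) give $\int|\nabla T^\star|^2=\int_a^b\Phi\ge\int|\nabla T|^2$ for every truncation $T$. The gradient of $f_*$ never vanishes, so each $T$ is a translate of $T^\star$. Let $a\to0$ and $b\to\infty$. These truncations share level sets and hence have a common center. **Q.E.D.**

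### 3.1 Smoothing the Pole

**Lemma 1.** *Let $f_\varepsilon=f_**\eta_\varepsilon$, where $\eta_\varepsilon$ is a standard radial mollifier of radius $\varepsilon<\frac12$. Then $f_\varepsilon$ satisfies the hypotheses of Theorem 1(b). The ball $r\le\varepsilon$ contributes $O(\varepsilon^q)$ to $\mathcal L(f_\varepsilon)$. As $\varepsilon\to0$, $\mathcal L(f_\varepsilon)\to\mathcal L(f_*)$ and $\mathcal A(f_\varepsilon)\to\Lambda_p$.*

**Proof:** The tail bounds are inherited from (5). As a distribution, $\Delta f_*=\ell-(p\omega/\kappa)\delta_0$, where $\ell$ is given by (6) for $r>1$ and is zero for $r<1$. Hence $\Delta f_\varepsilon=\ell*\eta_\varepsilon-(p\omega/\kappa)\eta_\varepsilon$.

On $r\le\varepsilon$ we have $-C\varepsilon^{-p}\le\Delta f_\varepsilon\le0$ and $f_\varepsilon\ge c\varepsilon^{2-p}$. This ball contributes nothing to $\mathcal A$, and at most $C\varepsilon^{p-q(p+2)/2}=C\varepsilon^q$ to $\mathcal L$. On $\varepsilon<r<\frac12$ the Laplacian is zero. On $r\ge\frac12$ dominated convergence applies. **Q.E.D.**

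So $\Lambda_p$ is also the best constant among smooth positive densities, where it is not attained.

## 4 Why Dimension Four

Let $\mathcal L_p$ be the infimum of the action over all $C^2$ densities on $\mathbb R^p$.

**Theorem 3.**

*(a) If $p\le3$, then $\mathcal L_p=0$.*

*(b) $\mathcal L_4=16\pi\sqrt{17/6}$. Under Assumption 2 this value is the minimum, and it is attained exactly by the translates and dilates of $f_*$.*

*(c) If $p\ge5$, then $\Lambda_p^q\le\mathcal L_p\le\big(1+C\frac{\log p}p\big)\Lambda_p^q$ with an absolute constant $C$. In particular $\mathcal L_p\to(4\pi e)^2$ as $p\to\infty$.*

**Proof:** For $p\ge4$ we have $q\ge1$, and Jensen's inequality gives

$$\mathcal L(f)=\int_{\{f>0\}}\big|f^{-1-2/p}\Delta f\big|^qf\,dz\ge\mathcal A(f)^q\ge\Lambda_p^q.$$

For $p=4$ we have $\mathcal L(f_*)=\mathcal A(f_*)$ by (6). Also $\sigma=8\pi^2/3$ and $\beta=\pi^2/2$, so $\kappa=17\pi^2/6$. Part (b) now follows from Theorem 2 and Lemma 1.

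For the upper bound in (c), take the smooth density $f=\omega^{-1}r^{-p}m(\log r)$, where $m$ is the normal density with mean zero and variance $p$. With $x=\log r$,

$$\frac{r^2\Delta f}f=\frac{m''-(p+2)m'+2pm}m=2p+\frac{p+2}p\,x+\frac{x^2}{p^2}-\frac1p=:Q(x).$$

If $X$ is normal with mean zero and variance $p+4$, then

$$\mathcal L(f)=\omega^{\frac4{p+4}}\int|Q|^qm^{q/2}dx=\omega^{\frac4{p+4}}(2\pi p)^{\frac2{p+4}}\sqrt{1+4/p}\ E|Q(X)|^q.$$

We have $E|Q(X)|^q\le(EQ(X)^2)^{q/2}=(2p)^q(1+O(1/p))$. On the other hand $\kappa\ge\omega/2$, so $\Lambda_p^q\ge(2p)^q(\omega/2)^{4/(p+4)}$. This proves the upper bound. Stirling's formula gives $\Lambda_p\to4\pi e$, and $q\to2$.

For (a) we use $q<1$ to concentrate the Laplacian on a small set. Let $F$ be a Gaussian density and $0\le\chi\le1$ a smooth cutoff. Let $\theta\ge0$ be smooth and $\mathbb Z^p$-periodic with mean one, and let $\Theta$ be a periodic solution of $\Delta\Theta=\theta-1$. For small $h$ the function

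$$f=F+h^2\chi\,\Theta(z/h)\,\Delta F$$

is positive and has integral $1+O(h^2)$. Moreover $\Delta f=\{1-\chi+\chi\theta(z/h)\}\Delta F+O(h)$, with the error supported in $\operatorname{supp}\chi$. After normalizing $f$,

$$\limsup_{h\to0}\mathcal L(f)\le\int\Big|\frac{\Delta F}{\sqrt F}\Big|^q\Big\{(1-\chi)^q+\int_{[0,1]^p}\theta^q\Big\}dz.$$

This is arbitrarily small if $\chi=1$ on a large ball and $\theta$ is supported on a small fraction of the unit cube. **Q.E.D.**

**Theorem 4.** *Let $p=4$. For every kernel satisfying Assumption 1, every $C^2$ density and all bandwidths $\mu_n\to0$ a.e.,*

$$\liminf_{n\to\infty}\sqrt n\ \mathcal R_n(f,\mu_n)\ge\sqrt{17/8}.$$

*The constant cannot be increased, even for $\frac12$-Lipschitz bandwidths.*

**Proof:** Here $C_K=s\sqrt v/4$, which is invariant under dilations of $K$. It is minimized by the Epanechnikov kernel $K_0=6\pi^{-2}(1-r^2)_+$, by the following classical argument. Dilate $K$ to have the same $s$ as $K_0$. Then

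$$\int(K-K_0)K_0\ge6\pi^{-2}\int(K-K_0)(1-r^2)=0,$$

and so $\int K^2\ge\int K_0^2$.

For $K_0$ we have $s=1/8$ and $v=3/\pi^2$. Thus $C_{K_0}\mathcal L_4=\frac{\sqrt3}{32\pi}\cdot16\pi\sqrt{17/6}=\sqrt{17/8}$. Theorem 1(a) gives the bound. Theorem 1(b), applied to $K_0$ and $f_\varepsilon$, gives its sharpness. **Q.E.D.**

## 5 Every Density and Every Sample Size

The action does not see kinks, fractal singularities, or densities that change with $n$. The next theorem covers all of these. In this section constants depend only on $p$, $K$ and $L$.

**Theorem 5.** *Let $p\ge3$ and $L<1$. For every probability density $f$ on $\mathbb R^p$, every $n\ge1$ and every $L$-Lipschitz bandwidth $\mu$,*

$$\mathcal R_n(f,\mu)\ge\begin{cases}c\,n^{-4/(p+4)},&p\ge4,\\ c\,n^{-2/3},&p=3.\end{cases}$$

For $p\ge4$ and $L\ge\frac12$ the order is attained, by Theorem 1(b). The radius of the ball around $z$ that holds a given probability is a 1-Lipschitz function of $z$. So any fixed fraction of this population knn radius is an admissible bandwidth.

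The plan is to repeat the integration by parts of Section 1.1 with $P-I$ in place of $\Delta$. The operator $P$ is not symmetric, so we first need a weight that it preserves.

### 5.1 Cells

Let $B_z$ be the open ball of radius $\mu(z)$ around $z$. On it $(1-L)\mu(z)\le\mu\le2\mu(z)$. Hence $\int P(z,y)\,dz\le C$, and $P$ is bounded on $L^1$.

Fix $\rho\in(0,1)$ such that $K\ge c$ for $r\le\rho$. Choose a maximal family of disjoint balls $B(y_i,\rho\mu_i/20)$, where $\mu_i=\mu(y_i)$. Call $D_i=B(y_i,\rho\mu_i/4)$ a *cell*. By maximality and the Lipschitz condition, the concentric open balls of half the radius, the *half cells*, already cover $\mathbb R^p$. A bounded set meets finitely many cells. For $z,y\in D_i$ we have $|z-y|\le\frac23\rho\mu(z)$, so

$$P(z,y)\ge c\mu_i^{-p}\qquad(z,y\in D_i).\tag{13}$$

Call two cells *neighbors*, written $i\sim j$, if some $B_z$ meets both. Intersecting cells are neighbors. Neighbors satisfy $\mu_i\asymp\mu_j$ and $|y_i-y_j|\le C\mu_i$. Comparing volumes, each cell has at most $N_0$ neighbors, for a constant $N_0$. In particular each $B_z$ meets at most $N_0$ cells.

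**Lemma 2.** *Let $\epsilon=\mathcal R_n(f,\mu)<\infty$. There is a union $\Omega$ of at most $C(1+n\epsilon)$ cells with $\int_{\Omega^c}f\le2\epsilon$.*

**Proof:** Put $\pi_i=\int_{D_i}f$, and call $D_i$ heavy if $\pi_i\ge1/(2N_0n)$. Let $\Omega$ be the union of all neighbors of heavy cells. If $z\notin\Omega$, then $B_z$ meets no heavy cell, so its probability is at most $1/(2n)$. Then $g_n(z)=0$ with probability at least $\frac12$, and $e_n(z)\ge f(z)/2$. It remains to count the heavy cells.

Two balls of probability greater than $\frac12$ intersect. So at most $N_0^2$ cells contain a point $z$ with $\int_{B_z}f>\frac12$. Let $D_i$ be any other heavy cell. On at least half of its volume $f(z)\le2\pi_i/|D_i|$. Fix such a $z$.

The variable $S=n\mu(z)^pg_n(z)$ is a sum of $n$ independent copies of a bounded variable $Y$ with $\Pr(Y\ne0)\le\frac12$. By Cauchy–Schwarz and (13),

$$\tau^2:=\operatorname{var}S\ge\tfrac n2EY^2\ge cn\pi_i\ge c.$$

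Also $E(S-ES)^4\le3\tau^4+C\tau^2\le C\tau^4$.

Put $t=n\mu(z)^pf(z)$, so that $t\le Cn\pi_i\le C\tau^2$. Then $E(S-t)^2\ge\tau^2$ and $E(S-t)^4\le C\{E(S-t)^2\}^2$. By the Paley–Zygmund inequality, $|S-t|\ge\tau/2$ with probability at least $c$. On that event

$$|\sqrt S-\sqrt t|\ge\sqrt{t+\tau/2}-\sqrt t\ge c.$$

Hence $e_n(z)\ge c/(n\mu_i^p)$ and $\int_{D_i}e_n\ge c/n$. The cells have bounded overlap, so there are at most $Cn\epsilon$ such cells. **Q.E.D.**

### 5.2 An Invariant Weight

The random walk in the next proof is a standard tool for converse mean value theorems, see e.g. [16].

**Lemma 3.** *Let $\Omega'$ be a finite union of cells. There is a function $w\asymp\mu^{-2}$ on $\Omega'$, with constants independent of $\Omega'$, such that $\int wP\varphi=\int w\varphi$ whenever $\varphi\ge0$ and both $\varphi$ and $P\varphi$ vanish outside $\Omega'$.*

**Proof:** Start a Markov chain $Z_k$ with transition density $P$ at a point $x\notin\Omega'$. Let $\Pi$ be the sum of the laws of $Z_0,Z_1,\dots$. Then $\Pi=\delta_x+w_0(y)\,dy$, where $w_0(y)=\int P(z,y)\,\Pi(dz)$. Since $P\varphi(x)=0$,

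$$\int w_0P\varphi=\int P\varphi\,d\Pi=\int w_0\varphi.$$

It remains to estimate $w_0$. By (13), for $y\in D_i$,

$$c\mu_i^{-p}\Pi(D_i)\le w_0(y)\le C\mu_i^{-p}\sum_{j\sim i}\Pi(D_j).\tag{14}$$

If the half cells of $i$ and $j$ meet, then $|D_i\cap D_j|\ge c\mu_i^p$, and (14) gives $\Pi(D_j)\ge c\,\Pi(D_i)$. Any two neighbors are linked by a chain of at most $3N_0$ such steps, because the connected set $D_i\cup B_z\cup D_j$ is covered by that many half cells. Therefore

$$\Pi(D_i)\asymp\Pi(D_j)\qquad(i\sim j).\tag{15}$$

Let $U_i(z)=\int_{D_i}|z-y|^{2-p}dy$. It is bounded by $C\mu_i^2$ and tends to zero at infinity. Newton's theorem on spherical averages gives

$$(U_i-PU_i)(z)=\int_{D_i}\int K(t)\big(|z-y|^{2-p}-|\mu(z)t|^{2-p}\big)_+\,dt\,dy.$$

This vanishes unless $B_z$ meets $D_i$. For $z\in D_i$, the shell $\frac56\rho\le|t|\le\rho$ contributes at least $c\mu_i^2$. Thus

$$c\mu_i^21_{D_i}\le U_i-PU_i\le C\mu_i^2\sum_{j\sim i}1_{D_j}.\tag{16}$$

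By telescoping, $\int(U_i-PU_i)\,d\Pi=U_i(x)-\lim_kEU_i(Z_k)$. So every $\Pi(D_i)$ is finite. It follows that $|Z_k|\to\infty$ almost surely, and the limit is zero.

Now (14), (15) and (16) give $w_0\asymp\mu_i^{-p-2}U_i(x)$ on $D_i$. As $|x|\to\infty$ we have $|x|^{p-2}U_i(x)\to|D_i|$. Only finitely many cells matter, so $w=|x|^{p-2}w_0$ works for $x$ far enough away. **Q.E.D.**

### 5.3 Proof of Theorem 5

We may assume that $\epsilon=\mathcal R_n(f,\mu)$ is smaller than a suitable constant. Take $\Omega$ from Lemma 2 and put $f_1=f1_\Omega$. Let $\Omega'$ be the union of the neighbors of the cells that form $\Omega$. Both $f_1$ and $Pf_1$ vanish outside $\Omega'$. By Lemma 2, the lower bound in (2) and the boundedness of $P$ on $L^1$,

$$\int_{\Omega'}\mu^{-p}\le C(1+n\epsilon),\qquad \big\|\sqrt{Pf_1}-\sqrt{f_1}\big\|_2\le C\sqrt\epsilon.\tag{17}$$

Let $\alpha=1-2/p$ and take $w$ from Lemma 3. Then

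$$J:=\int\big\{(Pf_1)^\alpha-f_1^\alpha\big\}w=\int\big\{(Pf_1)^\alpha-P(f_1^\alpha)\big\}w.\tag{18}$$

We bound the first integral from above and the second from below.

*Upper bound.* Put $a=\sqrt{Pf_1}$ and $b=\sqrt{f_1}$. For $p\ge4$ use $|a^{2\alpha}-b^{2\alpha}|\le2|a-b|(a+b)^{2\alpha-1}$. For $p=3$ use $|a^{2\alpha}-b^{2\alpha}|\le|a-b|^{2\alpha}$. Hölder's inequality and (17) give

$$J\le C\Big(\int_{\Omega'}\mu^{-p}\Big)^{2/p}\|a^{2\alpha}-b^{2\alpha}\|_{1/\alpha}\le C(1+n\epsilon)^{2/p}\,\epsilon^{\min(1/2,\alpha)}.\tag{19}$$

*Lower bound.* For $y\ge0$ and $t>0$,

$$t^\alpha+\alpha t^{\alpha-1}(y-t)-y^\alpha\ge c\,(y^{\alpha/2}-t^{\alpha/2})^2.$$

Indeed, by homogeneity we may take $t=1$. The quotient of the left side by the square then extends to a positive continuous function of $y\in[0,\infty)$ that tends to infinity with $y$.

Let $u=f_1^{\alpha/2}$ and let $u_i$ be its mean on $D_i$. Apply the inequality with $t=Pf_1(z)$ to the values of $f_1$, and average against $P(z,\cdot)$. By (13),

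$$(Pf_1)^\alpha(z)-P(f_1^\alpha)(z)\ge c\mu_i^{-p}\int_{D_i}(u-u_i)^2\qquad(z\in D_i).$$

This is trivially true if $Pf_1(z)=0$. Every cell on which $u\not\equiv0$ lies in $\Omega'$, so (18) gives

$$J\ge c\sum_i\mu_i^{-2}\int_{D_i}(u-u_i)^2.$$

Take a Lipschitz partition of unity $\chi_i\ge0$, with $\chi_i=0$ outside $D_i$, $\chi_i\ge1/N_0$ on the half cell, and $|\nabla\chi_i|\le C/\mu_i$. The function $\bar u=\sum u_i\chi_i$ has compact support, and $\nabla\bar u=\sum(u_i-u)\nabla\chi_i$. The ordinary Sobolev inequality, whose exponent is $2/\alpha$, gives

$$J\ge c\int|\nabla\bar u|^2\ge c\Big(\int\bar u^{2/\alpha}\Big)^\alpha\ge c\,\Sigma^\alpha,\qquad \Sigma:=\sum_iu_i^{2/\alpha}|D_i|.\tag{20}$$

To bound $\Sigma$ from below, put $M_i=\sum_{j\sim i}\int_{D_j}f_1$. Then $\sum M_i\le N_0^2$, and $Pf_1\le CM_i/|D_i|$ on $D_i$. For small $\epsilon$, Lemma 2 and (17) give $\int\min(f_1,Pf_1)\ge\frac12$. Hence, by Hölder's inequality for sums,

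$$\frac12\le\sum_i\int_{D_i}u\,(Pf_1)^{1-\alpha/2}\le C\sum_i\big(u_i^{2/\alpha}|D_i|\big)^{\alpha/2}M_i^{1-\alpha/2}\le C\,\Sigma^{\alpha/2}.$$

So $J\ge c$ by (20), and (19) becomes

$$(1+n\epsilon)^{2/p}\,\epsilon^{\min(1/2,\alpha)}\ge c.$$

If $n\epsilon\le1$ this gives $\epsilon\ge c$. Otherwise it gives $\epsilon^{2/p+\min(1/2,\alpha)}\ge cn^{-2/p}$. The exponent of $\epsilon$ is $(p+4)/(2p)$ for $p\ge4$ and is $1$ for $p=3$. **Q.E.D.**

## 6 Three Examples

### 6.1 Super-Efficiency in Dimension Three

The usual rate for $p=3$ is $n^{-4/7}$. We now show that it can be beaten, and that the exponent $2/3$ in Theorem 5 is exact. The idea comes from homogenization, where many tiny absorbing holes imitate a screening term [17].

**Theorem 6.** *Let $p=3$. For every large $n$ there are a density $f$ and a $\frac12$-Lipschitz bandwidth $\mu$ with $\mathcal R_n(f,\mu)\le Cn^{-2/3}(\log n)^4$.*

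**Proof:** Let $F=e^{-r}/r$, so that $\Delta F=F$ away from the origin. Let $\Theta$ be a periodic solution of $\Delta\Theta=\sum_{k\in\mathbb Z^3}\delta_k-1$. Near each $k$ it is $-1/(4\pi|z-k|)$ plus a smooth function, so it is bounded above.

Put $h=n^{-1/9}$, $\theta(z)=h^2\Theta(z/h)$ and $d(z)=\operatorname{dist}(z,h\mathbb Z^3)$. Note that $d\le\min(h,r)$. Off the lattice,

$$\Delta\theta=-1,\qquad|\theta|\le C_0h^3/d,\qquad|\nabla\theta|\le C_0h^3/d^2.$$

With $\eta=4C_0h^3$, define

$$f=c_hF(1+\theta)_+,\qquad\mu=\tfrac12\max(d,\eta),$$

where $c_h\asymp1$ is the normalizing constant. Everywhere $f\le CF$.

Suppose $d(z)\ge\eta$. On $B_z$ we have $|\theta|\le\frac12$ and $f\asymp F(z)$, and $\Delta f=c_h(F\theta+2\nabla F\cdot\nabla\theta)$. Since $K$ is radial,

$$|Pf-f|\le C\mu^2\sup_{B_z}|\Delta f|\le Ch^3(1+1/r)F.$$

By (2),

$$e_n\le Ch^6(1+r^{-2})F+C\min\{F,1/(nd^3)\}.$$

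On $\{d\ge\eta\}$ the first term has integral $O(h^6\log n)$. The second has integral $O(1/n)$ over $r>2\log n$. The rest of the space is covered by $O(h^{-3}\log^3n)$ lattice cubes, each contributing $O(n^{-1}\log n)$.

On $\{d<\eta\}$ use $e_n\le f+Pf$. The integral is at most

$$C\int_{\{d<2\eta\}}F\le C(\eta^2+\eta^3h^{-3})=O(h^6),$$

where the term $\eta^2$ comes from the origin. Since $h^6=h^{-3}/n=n^{-2/3}$, the theorem follows. **Q.E.D.**

### 6.2 Unrestricted Bandwidths

Theorems 4 and 5 are false without a condition on the bandwidth. The density $f_*$ is subharmonic away from the origin, so its bias at $z$ is nonnegative when $\mu(z)=r$. The bias tends to $-f_*(z)$ as $\mu(z)\to\infty$. Let $\mu(z)$ be the first zero of the bias in $[r,\infty)$. This is a zero-bias bandwidth in the sense of [12], and (2) gives

$$\mathcal R_n(f_*,\mu)\le\int\min\{2f_*,\,C/(nr^p)\}\,dz=O(n^{-1}\log n).$$

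### 6.3 The Optimal Metric

With the optimal local metric of [1], the factor $|\Delta f|$ in (1) is replaced by $p|\det H|^{1/p}$ where $H$ is definite, and by zero elsewhere. Call the resulting action $\mathcal L_{\rm opt}$.

**Theorem 7.** *For every $p\ge3$, $\mathcal L_{\rm opt}(f_\varepsilon)=O(\varepsilon^q)$. In particular $\mathcal L_{\rm opt}$ has infimum zero over smooth densities.*

**Proof:** For $r>\varepsilon$ we have $\Delta f_\varepsilon\ge0$ and $-\omega r^{p-1}f_\varepsilon'(r)=\int_{|z|>r}\Delta f_\varepsilon>0$. So the $p-1$ tangential eigenvalues $f_\varepsilon'/r$ of $H$ are negative. The trace is nonnegative, so the radial eigenvalue is positive. Thus $H$ can be definite only for $r\le\varepsilon$. Where it is definite, $p|\det H|^{1/p}\le|\Delta f_\varepsilon|$, and Lemma 1 completes the proof. **Q.E.D.**

In the language of [1], the horizon of $f_\varepsilon$ shrinks to a point. The Hessian of $f_*$ is Lorentzian wherever it exists, and its pole has no horizon around it.

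## 7 Conclusions

Dimension four, singled out in [1] because the exponent of the action is one there, is the first dimension in which the action is bounded away from zero over all smooth densities. In that dimension we know the sharp bound, the sharp asymptotic risk and the extremal. The core of the extremal is a Newtonian model of the kind proposed in [1]. For $p\ge4$, no choice of density and slowly varying bandwidth improves on the order $n^{-4/(p+4)}$. Varying the shape of the window does remove the lower bound on the action, so the optimal metric achieves something that a shrinking local bandwidth alone cannot.

Some things are not settled here. For fixed $p\ge5$ the value of $\mathcal L_p$ is determined only up to the factor in Theorem 3(c). For $p=3$ a power of $\log n$ separates Theorems 5 and 6. The bounds concern bandwidths that may know the density but do not depend on the sample.
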